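\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\eps{\varepsilon}
\def\lmax{\lambda_{\max}}
\def\tr{\operatorname{tr}}
\def\vol{\operatorname{vol}}
\def\dist{\operatorname{dist}}
\def\sech{\operatorname{sech}}
\def\ent{\operatorname{ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{One-sided random matrix discrepancy at large aspect ratio --\\ sharp asymptotics and a Marchenko--Pastur law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Let $\bar A_1,\dots,\bar A_n$ be independent $d\times d$ GOE matrices with $n/d^2\to\alpha$. Let $\kappa^+$ be the minimum, over signs $x_i$, of the largest eigenvalue of $(nd)^{-1/2}\sum_i x_i\bar A_i$. This one-sided discrepancy is the quantity for which the random duality theory (RDT) and the CLuP algorithm of \cite{Sto26} are formulated. For every sufficiently large fixed $\alpha$, we prove the following with probability tending to one as $d\to\infty$.

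(i) With $k\sim\log\alpha$ defined by $ke^{2k}=2\pi\alpha^2/(3\sqrt e)$,
\[
\kappa^+=-\sqrt{\frac{4\alpha}{\pi}-1}+\frac{3\,\big(k^2+k+O(k^{3/4})\big)}{2(\pi\alpha)^{3/2}} .
\]
(ii) The spectrum of every optimal signed sum, measured from its top and rescaled, is close to the Marchenko--Pastur law, with an error that vanishes as $\alpha\to\infty$. (iii) The second term in (i) is the integrality gap of the convex relaxation underlying CLuP. Every algorithm that evaluates the signed-sum map and its adjoint only $o(d^2)$ times misses the optimum by much more, namely by at least a constant times $(\alpha\log\alpha)^{-1/2}$.

\bigskip\noindent{\bf Index Terms: Matrix discrepancy; Asymmetric binary perceptron; Random duality theory; Integrality gap}.

\section{Introduction}

Binary perceptrons come in two forms. The symmetric one confines every coordinate of a signed sum of random vectors to an interval. The asymmetric one bounds the coordinates from one side only. For the first, counting the expected number of solutions gives the capacity. For the second it does not, because solutions share a common bias.

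Both forms have matrix analogues, with eigenvalues in place of coordinates. The symmetric analogue minimizes the operator norm of a signed sum of random matrices. The asymmetric analogue minimizes its largest eigenvalue, and so asks how strongly negative definite the sum can be made. We solve the second problem to high precision when the number of matrices is a large multiple of their dimension squared.

\subsection{Relevant prior work}

\noindent\underline{\textbf{\emph{Vector problems}}}
The capacity of the asymmetric binary perceptron was predicted in \cite{KM89} and studied rigorously in \cite{DS19,Huang24}. For a large positive margin $\kappa$, it is asymptotic to $2/(\pi\kappa^2)$, and efficient algorithms attain this leading order \cite{LSZ25}. The upper bound goes back to \cite{StoDisc13}.

Our second term is related to integrality gaps of random integer programs. For a random knapsack with $n$ items the gap has order $\log^2 n/n$ \cite{Lueker82,GM84}. This was extended to a fixed number of constraints in \cite{DF89}. For $m$ Gaussian constraints, \cite{BDHT23} gives the upper bound $\mathrm{poly}(m)\log^2 n/n$. The mechanism behind the squared logarithm comes from these works: one repairs a fractional solution by flipping variables of small reduced cost. Here the constraint is semidefinite, its dimension is proportional to $n$, and we seek exact constants.

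\medskip\noindent\underline{\textbf{\emph{Matrix discrepancy}}}
The random operator norm problem was introduced in \cite{KZ23}. In the proportional regime, Maillard \cite{Mai24} computed the first moment bound and proved an upper bound that matches its exponential rate as $\alpha\to\infty$. Chen and El Alaoui \cite{CE26} gave a message passing algorithm. K{\i}z{\i}lda\u{g} and Li \cite{KL26} showed that the best norm reachable by stable algorithms has order $(\alpha\log\alpha)^{-1/2}$.

Stojnic \cite{Sto26} approaches the problem through RDT, a negative Hopfield proxy, and the CLuP-MD algorithm. The random primal $\xi$ of that paper maximizes a quadratic form without an absolute value, so $\sqrt{2/d}\,\xi$ is exactly our $\kappa^+$. The CLuP-MD barrier, as printed, also restricts only the top of the spectrum.

This distinction matters. Corollary 1 of \cite{Sto26} bounds the limiting mean of $\sqrt{2/d}\,\xi$ from below by Maillard's positive threshold, and its derivation identifies a largest eigenvalue with a norm. The bound is true for the norm by \cite{Mai24}. For $\xi$ it fails when $\alpha>\pi$ (see Section \ref{sec:opt}). Substituting the one-sided large deviation rate of \cite{DM06} gives a valid first moment bound, asymptotic to $-2\sqrt{\alpha\log2}$. We determine how far this can be improved for large $\alpha$. We know of no earlier sharp result for $\kappa^+$ in this regime.

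\subsection{Our contributions}

Each statement below is for a sufficiently large fixed $\alpha$ and holds with probability tending to one as $d\to\infty$. Define $k$ by $ke^{2k}=2\pi\alpha^2/(3\sqrt e)$. Up to an error that vanishes as $\alpha\to\infty$, it equals $\log\alpha-\frac12\log\log\alpha+\frac12\log\frac{2\pi}3-\frac14$. Set
\begin{equation}\label{eq:main}
\bar\kappa=-\sqrt{\frac{4\alpha}\pi-1},\qquad \eps_*=\frac{3k}{(\pi\alpha)^{3/2}},\qquad \kappa_*=\bar\kappa+\frac{k+1}2\,\eps_* .
\end{equation}

\begin{itemize}
\item \emph{The optimum}: We prove $\kappa^+=\kappa_*+O(k^{-1/4}\eps_*)$. Hence no method, including any level of lifted RDT, can raise our lower bound by more than $O(\alpha^{-3/2}\log^{3/4}\alpha)$. (See Theorems \ref{thm:up} and \ref{thm:low} and Corollary \ref{cor}.)

\item \emph{The optimizers}: For every optimal signed sum $S$, the spectrum of $(\kappa^+I-S)/\eps_*$ is close to the Marchenko--Pastur law, with an error that vanishes as $\alpha\to\infty$. A Euclidean proxy gives a semicircle instead. (See Theorem \ref{thm:low} and Section \ref{sec:disc}.)

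\item \emph{Algorithms}: The relaxation of the signs to $[-1,1]$ has value $\bar\kappa+O(\alpha^{-3/2})$. Algorithms that make $o(d^2)$ evaluations of the signed-sum map and its adjoint stay above $\kappa_*$ by at least $\frac1{15}(\alpha\log\alpha)^{-1/2}$. This includes CLuP-MD with that many evaluations, and it is tight up to a factor $O(\log\alpha)$. (See Theorem \ref{thm:alg}.)
\end{itemize}

The proof uses RDT to evaluate an entropy-regularized convex program. We solve that program approximately by gradient descent, and then compute first and second moments conditionally on the run. Counting through a maximum entropy product measure is an idea of Barvinok and Hartigan \cite{BH10}. Taking moments conditionally on an iterative algorithm follows Bolthausen \cite{Bol19} and Ding and Sun \cite{DS19}. Convexity lets us avoid both state evolution and numerical hypotheses.

\section{Mathematical setup}

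\subsection{Optimization formulation}\label{sec:opt}

As in \cite{Sto26}, the entries of $\bar A_i$ have variance $1$ off the diagonal and $2$ on it. Put
\[
S(x)=\frac1{\sqrt{nd}}\sum_{i=1}^n x_i\bar A_i,\qquad \kappa^+=\min_{x\in\{\pm1\}^n}\lmax(S(x)).
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

Let $m=d(d+1)/2-1$, so that $m/n\to\delta\triangleq1/(2\alpha)$. Fix a linear bijection $M$ from $\R^m$ to the traceless symmetric matrices with $\tr(M(y)M(y'))=\frac2{nd}\ip y{y'}$. Separating the traces gives
\begin{equation}\label{eq:split}
S(x)=-\sqrt{\frac2{nd^2}}\,\ip gx\,I+M(Bx),
\end{equation}
where $g\in\R^n$ and $B\in\R^{m\times n}$ have independent standard normal entries. Define
\[
\ell(y)=\lmax(M(y))\ge0,\qquad \K(\eps)=\{y\in\R^m:\ell(y)\le\eps\}.
\]

If $y\sim N(0,nI_m)$, then $M(y)$ is the traceless part of a normalized GOE matrix, and $\|M(y)\|\to2$ in probability and in mean. Therefore any $y$ with a rotation invariant law satisfies, with probability tending to one,
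\begin{equation}\label{eq:rot}
\|M(y)\|=(2+o(1))\,\|y\|/\sqrt{nm}.
\end{equation}
This use of rotational symmetry also appears in \cite{KL26}. For example, $x=\mathrm{sign}(g)$ is independent of $B$, so $\lmax(S(x))\to2-2\sqrt{\alpha/\pi}$ in probability and in mean. This limit is negative for $\alpha>\pi$.

\subsection{Parameters and conventions}

From now on $\alpha$ is fixed and larger than a sufficiently large absolute constant. The symbol $o(\cdot)$ and the abbreviation whp (with probability tending to one) refer to $d\to\infty$ at fixed $\alpha$. Constants in $O(\cdot)$, as well as $c$ and $C$, are absolute. Set
\[
c_0=\sqrt{\frac2\pi},\qquad t_0=\sqrt{c_0^2-\delta},\qquad \beta=\frac{\pi^2c_0}{12\,\delta k},\qquad v=\frac{c_0}\beta=\frac{12\,\delta k}{\pi^2},\qquad r=\frac{\beta\sqrt\delta}{t_0}.
\]
Then $k/\log(1/\delta)\to1$ as $\alpha\to\infty$, and substitution in \eqref{eq:main} gives
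\begin{equation}\label{eq:ids}
\bar\kappa=-\frac{t_0}{\sqrt\delta},\qquad \eps_*=\frac{\sqrt\delta}\beta,\qquad \frac{e^{1/4}\eps_*}{\sqrt v}=e^{-k}.
\end{equation}
By \eqref{eq:split}, whp and uniformly in $x\in[-1,1]^n$,
\begin{equation}\label{eq:obj}
\frac{\lmax(S(x))-\bar\kappa}{\eps_*}=\frac{\beta\,(nt_0-\ip gx)}{\delta n}+\frac{\ell(Bx)}{\eps_*}+o(1).
\end{equation}

The matrix $\ell(y)I-M(y)$ is positive semidefinite with trace $d\,\ell(y)$. As $M(\nu)$ is traceless, this gives $|\ip\nu y|\le\frac{nd^2}2\|M(\nu)\|\,\ell(y)$ for all $\nu,y\in\R^m$. Suppose $\nu$ has a rotation invariant law and $\|\nu\|\le r$. Then \eqref{eq:rot} and $2/t_0<3$ show that whp
\begin{equation}\label{eq:pair}
|\ip\nu y|\le3\sqrt\delta\cdot\delta n\cdot\frac{\ell(y)}{\eps_*}\qquad\text{for all }y\in\R^m .
\end{equation}

We use four more standard facts.
\begin{enumerate}
\item[(F1)] Whp $\|B\|\le3\sqrt n$.
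\item[(F2)] For $u\le1/2$, a ball of radius $\sqrt{un}$ contains at most $\exp(un\log(e/u))$ sign vectors. Indeed, any two of them differ in at most $un$ places.
\item[(F3)] Let $x$ have independent $\pm1$ coordinates with mean $\mu$, and let $w$ be a unit vector. Hoeffding's lemma gives $\E e^{t\ip w{x-\mu}}\le e^{t^2/2}$, and hence $\E e^{\ip w{x-\mu}^2/4}\le\sqrt2$.
\item[(F4)] Consider a convex function with $\Lambda$-Lipschitz gradient and a compact convex set of diameter $D_0$. After $T$ projected gradient steps of size $1/\Lambda$, the value is within $\Lambda D_0^2/(2T)$ of the minimum \cite[Theorem 3.1]{BT09}.
\end{enumerate}

\section{Characterization of an entropic relaxation via RDT}

\subsection{Random primal and random dual}

Let $\ent(z)$ be the entropy, in nats, of a $\pm1$ variable with mean $z$. For $\mu\in[-1,1]^n$ put
\[
H(\mu)=\sum_i\ent(\mu_i),\qquad V(\mu)=\sum_i(1-\mu_i^2),\qquad F(\mu)=H(\mu)+\beta\ip g\mu-r\|B\mu\| .
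\]
We will show that $\max F/n$ is within $O(\delta/k)$ of
\[
\Phi\triangleq\beta t_0+\delta(k+1)/2 .
\]
The tool is Gordon's inequality together with its converse for convex problems. The converse is due to Stojnic \cite{StoLasso13}, and we use the formulation of \cite{TOH15}.

\begin{theorem}[\cite{Gordon85,StoLasso13,TOH15}]\label{thm:gordon}
Let $\mathcal X\subset\R^n$ and $\mathcal W\subset\R^m$ be compact, and let $f$ be continuous on $\mathcal X$. Let $h\in\R^m$ and $h'\in\R^n$ be independent standard normal vectors. Set
\[
\xi_p=\min_{\mu\in\mathcal X}\max_{w\in\mathcal W}\ \ip w{B\mu}+f(\mu),\qquad
\xi_d=\min_{\mu\in\mathcal X}\max_{w\in\mathcal W}\ \|\mu\|\ip hw+\|w\|\ip{h'}\mu+f(\mu).
\]
Then $\P(\xi_p<t)\le2\P(\xi_d\le t)$ for all $t$. If $\mathcal X$, $\mathcal W$ and $f$ are convex, then also $\P(\xi_p>t)\le2\P(\xi_d\ge t)$.
\end{theorem}

We always apply this conditionally on $g$. The resulting Gaussian integrals are evaluated as follows. If $Z$ is standard normal and $f$ is even with $|f(u)|=O(e^{-|u|})$, then
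\begin{equation}\label{eq:int}
\E f(bZ)=\frac{c_0}b\int_0^\infty f(u)\,du+O(b^{-3}).
\end{equation}
The integral is $\pi^2/24$ for both $\log(1+e^{-2|u|})$ and $|u|(1-\tanh|u|)$, and it is $1$ for $\sech^2u$. At $b=\beta$, the three main terms are thus $\delta k/2$, $\delta k/2$ and $v$.

\subsection{Handling the random dual}

\begin{lemma}\label{lem:dual}
Whp $\max F\le n(\Phi+O(\delta/k))$, and every $\mu$ with $F(\mu)\ge n(\Phi-3\delta/k)$ satisfies $V(\mu)=nv(1+O(1/k))$.
\end{lemma}

\begin{proof}
Both claims follow once we show, for $\chi\in\{0,\pm1/k\}$, that whp
\begin{equation}\label{eq:pert}
\max_\mu\Big(F(\mu)+\frac\chi2V(\mu)\Big)\le n\Big(\Phi+\frac\chi2v+O(\delta/k)\Big).
\end{equation}
Apply Theorem \ref{thm:gordon} with $\mathcal W$ the ball of radius $r$, and take $w=rh/\|h\|$ in the dual. It then suffices to prove the same bound for
\[
L(\mu)=H(\mu)+\frac\chi2V(\mu)+\ip{\beta g-rh'}\mu-r\|h\|\|\mu\| .
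\]
Here $\beta g-rh'=\beta'G$, where $G$ is standard normal and $\beta'=\beta c_0/t_0=\beta(1+O(\delta))$. Put $\chi_0=r\sqrt\delta=O(1/k)$ and $\bar v=V(\mu)/n$. We have $\beta'c_0-\chi_0=\beta t_0$ and $\|\mu\|/\sqrt n=\sqrt{1-\bar v}\ge1-\bar v/2-\bar v^2/2$. So whp, uniformly in $\mu$,
\begin{equation}\label{eq:L}
\frac{L(\mu)}n\le\beta t_0+f(\mu)+\frac{\chi+\chi_0}2\,\bar v+\frac{\chi_0}2\,\bar v^2+o(1),
\end{equation}
where $f(\mu)=\frac1n\sum_i\big(\ent(\mu_i)+\beta'G_i\mu_i-\beta'|G_i|\big)$.

For $|\tau|\le1/2$, let $\psi_\tau(u)=\max_{|z|\le1}[\ent(z)+uz-|u|+\frac\tau2(1-z^2)]$. The unique maximizer satisfies $z=\tanh(u-\tau z)$. Hence $\partial_\tau\psi_\tau(u)=\frac12\sech^2(u-\tau z)=\frac12(1+O(\tau))\sech^2u$, and
\[
\psi_\tau(u)=\log(1+e^{-2|u|})+\big(\tfrac\tau2+O(\tau^2)\big)\sech^2u .
\]
By \eqref{eq:int} and the law of large numbers, for each fixed $\tau$, whp all $\mu$ satisfy
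\begin{equation}\label{eq:tau}
f(\mu)+\frac\tau2\bar v\le\frac{\delta k}2+\frac\tau2v+O(\tau^2\delta k+\delta^2k).
\end{equation}

If $\bar v\ge\sqrt\delta$, take $\tau=1/2$. The right side of \eqref{eq:L} is then at most $\beta t_0+O(\delta k)-\bar v/4+O(\bar v/k)<\beta t_0$, which is less than required.

If $\bar v<\sqrt\delta$, then $\chi_0\bar v^2=O(\delta/k)$. Take $\tau=\chi+\chi_0$ in \eqref{eq:tau}. Since $\chi_0v=\delta c_0/t_0=\delta+O(\delta^2)$, we obtain \eqref{eq:pert}.
\end{proof}

\subsection{Strong random duality}

Define $t_1$ by $\beta t_1=\beta t_0-\delta\big(\frac{k-1}2+\frac1k\big)$, and consider the convex set
\[
\mathcal C=\big\{\mu\in[-1,1]^n:\ H(\mu)\ge\delta n(k-1/k),\ \ \ip g\mu\ge nt_1\big\}.
\]
It depends only on $g$. On it, $H(\mu)+\beta\ip g\mu\ge n(\Phi-2\delta/k)$.

\begin{lemma}\label{lem:feas}
Whp some $\mu\in\mathcal C$ satisfies $B\mu=0$. In particular, $\max F\ge n(\Phi-2\delta/k)$.
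\end{lemma}

\begin{proof}
Use the convex part of Theorem \ref{thm:gordon} with $\mathcal X=\mathcal C$, $f=0$ and $\mathcal W$ the unit ball, and let $t\downarrow0$. It suffices to find, whp, a $\mu\in\mathcal C$ with $\|\mu\|\|h\|+\ip{h'}\mu\le0$.

By \eqref{eq:int},
\[
b\triangleq\E[Z\tanh\beta Z]=c_0-\frac{\delta k}{2\beta}+O(\beta^{-4}),\qquad q_0\triangleq\E\tanh^2\beta Z=1-v+O(\beta^{-3}).
\]
Therefore $\beta\sqrt{b^2-\delta q_0}=\beta t_0-\delta(k-1)/2+O(\delta^2k)>\beta t_1$. We can thus pick an angle $\vartheta$ with $b\cos\vartheta>t_1$ and $b\sin\vartheta>\sqrt{\delta q_0}$.

Take $\mu_i=\tanh\big(\beta(g_i\cos\vartheta-h_i'\sin\vartheta)\big)$. In probability, $\ip g\mu/n\to b\cos\vartheta$ and
\[
\big(\|\mu\|\|h\|+\ip{h'}\mu\big)/n\to\sqrt{\delta q_0}-b\sin\vartheta<0 .
\]
Finally, $\ent(\tanh u)=\log(1+e^{-2|u|})+|u|(1-\tanh|u|)$, so $H(\mu)/n\to\delta k+O(\beta^{-3})$. Hence whp $\mu\in\mathcal C$.
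\end{proof}

\section{Conditioning on matrix--vector products}

\subsection{Volume of the target set}

A point $y\in\K(\eps)$ corresponds to the matrix $P=I-M(y)/\eps$, which is positive semidefinite with trace $d$. Let $\mathrm{MP}$ be the Marchenko--Pastur law, with density $\frac1{2\pi}\sqrt{(4-u)/u}$ on $(0,4]$. For a symmetric matrix $P$, let $W(P)$ be the Wasserstein-1 distance between its empirical eigenvalue distribution and $\mathrm{MP}$. The next lemma collects known facts (see \cite{ZS03} for the volume).

\begin{lemma}\label{lem:vol}
We have $\vol(\K(\eps))^{1/m}=(1+o(1))\,e^{1/4}\eps\sqrt{2\pi n}$, uniformly in $\eps>0$. If $y$ is uniform on $\K(\eps)$, then whp $\|y\|^2\le2\eps^2nm$. Moreover, for every $\eta>0$ there is $\gamma(\eta)>0$, depending only on $\eta$, such that $\P(W(P)\ge\eta)\le e^{-\gamma(\eta)m}$ for large $d$.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
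\end{proof}

\subsection{What the products leave undetermined}

A \emph{query procedure} knows $g$, may use independent randomness, and makes $T=o(d^2)$ adaptive queries of the form $z\mapsto Bz$ or $w\mapsto B^Tw$. Let $\F_j$ be its information after $j$ queries. Let $U_j\subset\R^n$ and $R_j\subset\R^m$ be the spans of the vectors $z$ and $w$ queried so far. We drop the index when $j=T$, and write $\Pi$ for orthogonal projections.

Given the past, each query reveals a fixed linear function of $B$. Induction on $j$ then gives the usual Gaussian conditioning formula \cite{BM11}: on an enlarged probability space,
\begin{equation}\label{eq:cond}
B=\bar B+\Pi_{R_j^\perp}\tilde B\,\Pi_{U_j^\perp}.
\end{equation}
Here $\bar B=B-\Pi_{R_j^\perp}B\,\Pi_{U_j^\perp}$ is $\F_j$-measurable and has rank at most $j$. The matrix $\tilde B$ is standard normal and independent of $\F_j$.

Put $\omega=\max(T,d)/d^2$, so that $\omega\to0$ and $\omega^{-T}=e^{o(m)}$. For $E\subset\R^m$, let $E^+$ be the set of $y'$ with $\|M(y'-y)\|<6\omega$ for some $y\in E$. Note that $\K(\eps)^+\subset\K(\eps+6\omega)$.

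\begin{lemma}\label{lem:ball}
Let $x\in\{\pm1\}^n$ and suppose $\sigma\triangleq\dist(x,U_j)/\sqrt n>0$. For every Borel set $E$,
\[
\P(Bx\in E\mid\F_j)\le2\,\omega^{-T}\,\vol(E^+)\,(2\pi n\sigma^2)^{-m/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, $Bx$ is conditionally Gaussian with covariance $n\sigma^2\Pi_{R_j^\perp}$. Add an independent $\zeta\sim N(0,n\omega^2\Pi_{R_j})$. Since $\sigma\le1$, the sum has density at most $\omega^{-T}(2\pi n\sigma^2)^{-m/2}$.

The vector $\zeta$ is a conditional expectation of an $N(0,n\omega^2I_m)$ vector, so Jensen's inequality gives $\E\|M(\zeta)\|\le3\omega$. Thus, given $Bx\in E$, the sum lies in $E^+$ with probability at least $1/2$.
\end{proof}

This bound is useless for sign vectors close to $U_j$. We treat those at the moment when they first become close.

\begin{lemma}\label{lem:near}
Let $\sigma_0^2=\delta/(10k)$. For any query procedure, whp every $x\in\{\pm1\}^n$ with $\dist(x,U)\le\sigma_0\sqrt n$ satisfies $\ell(Bx)>\sigma_0/3$.
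\end{lemma}

\begin{proof}
Since $U_0=\{0\}$, each such $x$ belongs to one of the sets
\[
X_j=\{x:\ \dist(x,U_{j+1})\le\sigma_0\sqrt n<\dist(x,U_j)\},\qquad 0\le j<T .
\]
Query $j+1$ is chosen using only $\F_j$, so $X_j$ is $\F_j$-measurable.

The ball of radius $\sqrt n$ in $U_{j+1}$ has a $\sigma_0\sqrt n$-net with at most $(3/\sigma_0)^T=e^{o(m)}$ points. Each $x\in X_j$ is within $2\sigma_0\sqrt n$ of this net. By (F2),
\[
|X_j|\le\exp\big(4\sigma_0^2n\log(e/(4\sigma_0^2))+o(m)\big)\le e^{m/2}.
\]
By Lemmas \ref{lem:vol} and \ref{lem:ball}, each $x\in X_j$ satisfies
\[
\P\big(Bx\in\K(\sigma_0/3)\mid\F_j\big)\le(e^{1/4}/3)^me^{o(m)}\le e^{-0.8m}.
\]
A union bound over $x$ and $j$ completes the proof.
\end{proof}

\section{Characterization of $\kappa^+$}

\subsection{Existence of a good signing}

\begin{theorem}\label{thm:up}
For every sufficiently large fixed $\alpha$, whp $\kappa^+\le\kappa_*+2k^{-1/2}\eps_*$.
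\end{theorem}

\begin{proof}
Put $\eps=(1+k^{-1/2})\eps_*$. Steps 1--3 show that whp some sign vector satisfies
\begin{equation}\label{eq:approx}
\ip gx\ge nt_1-o(n),\qquad\dist(Bx,\K(\eps))=o(n).
\end{equation}
Step 4 removes the Euclidean error, which could otherwise create outlying eigenvalues.

\medskip\noindent\emph{Step 1: a fractional solution.}
Start from the point of $\mathcal C$ closest to $0$. Run $d$ projected gradient steps of size $1/(9n)$ for $\frac12\|B\mu\|^2$ on $\mathcal C$. This is a query procedure with $T=2d$. By (F1), (F4) and Lemma \ref{lem:feas}, whp its output $\mu\in\mathcal C$ satisfies $\|B\mu\|=o(n)$. Lemma \ref{lem:dual} then gives
\[
V\triangleq V(\mu)=nv(1+O(1/k)).
\]
Also $\|\bar B\|\le6\sqrt n$ whp. We condition on $\F$ and assume these last two estimates, which are $\F$-measurable.

Let $Q$ be the product measure on $\{\pm1\}^n$ with mean $\mu$. Write $z=x-\mu$ and $\hat z=z/\|z\|$. Let $\mathcal T$ consist of the $x$ with
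\[
\big|\|z\|^2-V\big|\le n^{2/3},\quad|\ip gz|\le n^{2/3},\quad Q(x)\le e^{-H(\mu)+n^{2/3}},\quad\|\Pi_Uz\|\le n^{1/3},\quad\|\bar Bz\|\le n^{5/6}.
\]
The first three conditions concern sums of independent terms with total variance $O(n)$; here we also assume $\|g\|^2\le2n$. For the last two, $\E_Q\|\Pi_Uz\|^2\le d$ and $\E_Q\|\bar Bz\|^2\le\|\bar B\|_F^2\le72dn$. Hence $Q(\mathcal T)\to1$.

\medskip\noindent\emph{Step 2: one- and two-point probabilities.}
Let
\[
\mathcal L=V^{-1/2}\big\{y\in\K(\eps):\|y\|^2\le2\eps^2nm\big\},
\]
and let $p$ be its standard Gaussian measure. Points of $\mathcal L$ have squared norm $O(\delta^2k)m\le m/k$. Lemma \ref{lem:vol} and \eqref{eq:ids} therefore give
\begin{equation}\label{eq:p}
p\ge\exp\Big(m\big[\log(1+k^{-1/2})-k-O(1/k)\big]\Big).
\end{equation}

Let $Y$ be a standard normal vector conditioned on $\mathcal L$. The law of $M(Y)$ is invariant under orthogonal conjugation and $M(Y)$ is traceless, so $\E Y=0$. The function $u\mapsto e^{-\|u\|^2/2}\E e^{\ip uY}$ is proportional to the Gaussian measure of $\mathcal L-u$. As $\mathcal L$ is convex, this function is log-concave by Pr\'ekopa's theorem. Its gradient vanishes at $0$, so
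\begin{equation}\label{eq:subg}
\E e^{\ip uY}\le e^{\|u\|^2/2}.
\end{equation}
In particular, $\E\|\Pi_RY\|^2\le d$. The set $\mathcal L'=\{y\in\mathcal L:\|\Pi_Ry\|^2\le2d\}$ thus has Gaussian measure at least $p/2$.

Let $p_q$ be the probability that two standard normal vectors with correlation $q$ both lie in $\mathcal L$. For $|q|<1$ and an independent copy $Y'$ of $Y$,
\[
\frac{p_q}{p^2}=(1-q^2)^{-m/2}\,\E\exp\frac{2q\ip Y{Y'}-q^2(\|Y\|^2+\|Y'\|^2)}{2(1-q^2)} .
\]
For $|q|\le1/2$, drop the negative term and use \eqref{eq:subg} and $\|Y'\|^2\le m$. The ratio is then at most $e^{2q^2m}$. For any $q$, the exponent is at most $(\|Y\|^2+\|Y'\|^2)/4\le m/2$. So for $|q|\le1-k^{-3}$ the ratio is at most $(ek^3)^{m/2}$. Since $V\ge mk$, the two bounds give
\begin{equation}\label{eq:pq}
p_q\le p^2e^{8q^2m\log k}\le p^2e^{q^2V/8}\qquad\text{for }|q|\le1-k^{-3}.
\end{equation}

\medskip\noindent\emph{Step 3: the second moment.}
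Put $N=\sum_{x\in\mathcal T}Q(x)\mathbf 1\{\tilde B\hat z\in\mathcal L'\}$. Then $\E N\ge p/3$, and
\[
\E N^2\le\sum_{x,x'\in\mathcal T}Q(x)Q(x')\,p_q,\qquad q=\ip{\hat z}{\hat z'}.
\]
Fix $x\in\mathcal T$. For $x'\in\mathcal T$ we have $q^2V\le2\ip{\hat z}{z'}^2$. By \eqref{eq:pq} and (F3), the $x'$ with $|q|\le1-k^{-3}$ contribute at most $\sqrt2\,p^2$ to the inner sum.

Each remaining $x'$ lies within $\sqrt{3Vk^{-3}}$ of one of the points $\mu\pm\sqrt V\hat z$. By (F2) there are $e^{O(m/k)}$ of them. Each has $p_q\le p$ and $Q(x')\le e^{-mk+O(m/k)}$. By \eqref{eq:p}, their contribution is at most
\[
p^2\exp\big(-m\log(1+k^{-1/2})+O(m/k)\big)\le p^2 .
\]
Thus $\E N^2\le3p^2$, and $\P(N>0)\ge1/27$.

The function $\min_{x\in\mathcal T}\dist(\tilde B\hat z,\mathcal L')$ is $1$-Lipschitz in $\tilde B$ and vanishes with probability at least $1/27$. By Gaussian concentration it is whp at most $\log n$. Take $x\in\mathcal T$ and $y\in\mathcal L'$ attaining it. By \eqref{eq:cond},
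\begin{equation}\label{eq:Bx}
Bx=B\mu+\bar Bz+\Pi_{R^\perp}\tilde B(z-\Pi_Uz).
\end{equation}
Whp $\|\tilde B\|\le3\sqrt n$. The definitions of $\mathcal T$ and $\mathcal L'$ then show that $\|Bx-\sqrt Vy\|=o(n)$. This proves \eqref{eq:approx}.

\medskip\noindent\emph{Step 4: cancelling the error.}
Fix a small $\rho>0$ and reserve $n_2=\lceil\rho n\rceil$ of the matrices. Split $B=(B_1,B_2)$ and $g=(g^{(1)},g^{(2)})$ accordingly. Apply \eqref{eq:approx} to the unreserved matrices, whose aspect ratio is $(1-\rho)\alpha$, and mark their parameters with primes. We obtain signs $x^{(1)}$ with
\[
\ip{g^{(1)}}{x^{(1)}}\ge(1-\rho)nt_1'-o(n),\qquad B_1x^{(1)}=y+aw,
\]
where $\ell(y)\le\eps'$, $\|w\|=1$ and $0\le a=o(n)$.

The vector $\zeta=B_2^Tw$ is standard normal, so whp $\|\zeta\|_1\ge a$ and $\|\zeta\|_\infty\le\log n$. Start from $-\mathrm{sign}(\zeta)$ and flip one coordinate at a time. This produces signs $x^{(2)}$, depending only on $\zeta$ and $a$, with $|\ip\zeta{x^{(2)}}+a|\le\log n$.

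These signs are independent of $g^{(2)}$ and of $\Pi_{w^\perp}B_2$, given the unreserved matrices. Hence whp $\ip{g^{(2)}}{x^{(2)}}=o(n)$, and $aw+B_2x^{(2)}$ differs from an $N(0,n_2I_m)$ vector by at most $2\sqrt n\log n$ in norm. The image of this difference under $M$ has norm $O(\log n/\sqrt d)$. For $x=(x^{(1)},x^{(2)})$ we conclude that whp
\[
\lmax(S(x))\le-(1-\rho)t_1'/\sqrt\delta+\eps'+2\sqrt\rho+o(1).
\]
As $\rho\to0$, the constant on the right tends to $-t_1/\sqrt\delta+\eps=\kappa_*+(k^{-1}+k^{-1/2})\eps_*$. A small enough $\rho$ proves the theorem.
\end{proof}

\subsection{The matching lower bound and the optimal spectrum}

\begin{theorem}\label{thm:low}
(a) For every sufficiently large fixed $\alpha$, whp $\kappa^+\ge\kappa_*-Ck^{-1/4}\eps_*$.

(b) For every $\eta\in(0,1)$ there is $\alpha_\eta$ such that, for each fixed $\alpha\ge\alpha_\eta$, whp every minimizer $x$ satisfies
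\[
W\big((\kappa^+I-S(x))/\eps_*\big)\le\eta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a product measure that gives large weight to all good signings.}
Let
\[
D(\nu)=\sum_i\log\big(2\cosh(\beta g+B^T\nu)_i\big)=\max_\mu\big[H(\mu)+\beta\ip g\mu+\ip\nu{B\mu}\big].
\]
The minimax theorem gives $\min_{\|\nu\|\le r}D(\nu)=\max F$. The gradient of $D$ is $\|B\|^2$-Lipschitz. Starting from $0$, run $d$ projected gradient steps of size $1/(9n)$ on this ball, and call the result $\nu$. By (F1) and (F4), whp $D(\nu)\le\max F+o(n)$. Rotating $B$ on the left rotates $\nu$ in the same way, so \eqref{eq:pair} applies.

Now query $B^T\nu$, put $\mu=\tanh(\beta g+B^T\nu)$, and query $B\mu$. We have made $2d+2$ queries, and $\mu\in U$. Let $\mu^*$ maximize $F$. The expression in brackets is $1$-strongly concave, is maximized at $\mu$, and is at least $F(\mu^*)$ at $\mu^*$. So
\[
\tfrac12\|\mu-\mu^*\|^2\le D(\nu)-F(\mu^*)=o(n).
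\]
Lemmas \ref{lem:dual} and \ref{lem:feas} then give, whp, $V(\mu)=nv(1+O(1/k))$ and $D(\nu)\le n(\Phi+O(\delta/k))$.

The product measure with mean $\mu$ is $\F$-measurable and equals
\[
Q(x)=\exp\big(\beta\ip gx+\ip\nu{Bx}-D(\nu)\big).
\]
Write $s(x)=\ell(Bx)/\eps_*$ and $\Delta(x)=(\lmax(S(x))-\kappa_*)/\eps_*$. By \eqref{eq:obj} and \eqref{eq:pair}, whp every sign vector satisfies
\begin{equation}\label{eq:key}
0\le-\frac{\log Q(x)}{\delta n}\le k+1+\Delta(x)-(1-3\sqrt\delta)\,s(x)+O(1/k).
\end{equation}
If $\Delta(x)\le1$, this forces $s(x)\le2k$. Then $\sqrt\delta\,s(x)=O(1/k)$ and $\ell(Bx)\le2k\eps_*<\sigma_0/3$. By Lemma \ref{lem:near}, whp all such $x$ have
\[
\sigma_x\triangleq\dist(x,U)/\sqrt n>\sigma_0 .
\]

\medskip\noindent\emph{Step 2: the remaining variance.}
Let $\theta=k^{-1/4}$. Since $\mu\in U$, we have $n\sigma_x^2=\|x-\mu\|^2-\|\Pi_U(x-\mu)\|^2$. Under $Q$, the first term is a sum of independent variables in $[0,4]$ with mean $V(\mu)$. The Chernoff bound gives
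\[
Q\big(\|x-\mu\|^2\le(1-\theta/2)nv\big)\le e^{-c\theta^2nv}.
\]
For the second term, (F3) and a $\frac12$-net of the unit sphere of $U$ give
\[
Q\big(\|\Pi_U(x-\mu)\|^2\ge\theta nv/2\big)\le5^{\dim U}e^{-\theta nv/16}.
\]
Hence $Q(\sigma_x^2<(1-\theta)v)\le e^{-cm\sqrt k}$, after decreasing $c$. As $v/\sigma_0^2=O(k^2)$,
\begin{equation}\label{eq:var}
\sum_{x:\,\sigma_x>\sigma_0}Q(x)\Big(\frac v{\sigma_x^2}\Big)^{m/2}\le(1-\theta)^{-m/2}+e^{-cm\sqrt k+O(m\log k)}\le e^{\theta m}.
\end{equation}

\medskip\noindent\emph{Step 3: the conditional first moment.}
Fix $\Delta_0\le1$, and let $s$ be one of the finitely many positive multiples of $1/k$ up to $2k+1$. Put
\[
E_s=\{y:\ s-1/k\le\ell(y)/\eps_*\le s\}.
\]
Let $E\subset E_s$ be a deterministic Borel set with $\vol(E^+)\le e^{-\gamma m+o(m)}\vol(\K(s\eps_*))$. One may always take $\gamma=0$.

By Step 1, whp every $x$ with $\Delta(x)\le\Delta_0$ and $Bx\in E$ lies in the $\F$-measurable set
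\[
X=\big\{x:\ \sigma_x>\sigma_0,\ \ Q(x)\ge e^{-m(k+1+\Delta_0-s+C/k)}\big\}.
\]
Lemmas \ref{lem:vol} and \ref{lem:ball} and the last identity in \eqref{eq:ids} give
\[
\P(Bx\in E\mid\F)\le(se^{-k-\gamma})^m\,(v/\sigma_x^2)^{m/2}\,e^{o(m)}.
\]
Sum over $x\in X$, using the lower bound on $Q(x)$ and \eqref{eq:var}. We find
\begin{equation}\label{eq:first}
\sum_{x\in X}\P(Bx\in E\mid\F)\le\exp\Big(m\big[\Delta_0-(s-1-\log s)-\gamma+O(k^{-1/4})\big]\Big).
\end{equation}
Since $s-1-\log s\ge0$, part (a) follows on taking $E=E_s$ for every $s$, and $\Delta_0=-Ck^{-1/4}$ with $C$ large.

\medskip\noindent\emph{Step 4: the spectrum.}
Take $\Delta_0=2k^{-1/2}$. By Theorem \ref{thm:up}, whp all minimizers have $\Delta(x)\le\Delta_0$. If $|s-1|\ge\eta/8$, then \eqref{eq:first} excludes all of $E_s$ once $\alpha$ is large in terms of $\eta$.

Suppose instead that $|s-1|<\eta/8$. Put $P_y=(\ell(y)I-M(y))/\eps_*$ and $E=\{y\in E_s:W(P_y)>\eta\}$. For a minimizer $x$, the matrix in the theorem is $P_{Bx}$.

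Let $\eps'=s\eps_*+6\omega$. Each $y'\in E^+$ lies in $\K(\eps')$; let $P'=I-M(y')/\eps'$. For some $y\in E$, the matrix $(\eps'/\eps_*)P'$ is within $1/k+o(1)$ of $P_y$ in operator norm. Its eigenvalue distribution is at Wasserstein distance $|\eps'/\eps_*-1|$ from that of $P'$, because $P'\succeq0$ has trace $d$. Thus $W(P')\ge\eta/2$ for large $\alpha$.

By Lemma \ref{lem:vol}, we may take $\gamma=\gamma(\eta/2)$ in \eqref{eq:first}. This number does not depend on $\alpha$, so the exponent is negative for large $\alpha$. This proves (b).
\end{proof}

Combining the two bounds yields the formula announced in the abstract.

\begin{corollary}\label{cor}
For every sufficiently large fixed $\alpha$, whp
\[
\kappa^+=-\sqrt{\frac{4\alpha}\pi-1}+\frac{3\,\big(k^2+k+O(k^{3/4})\big)}{2(\pi\alpha)^{3/2}},\qquad\text{where}\quad ke^{2k}=\frac{2\pi\alpha^2}{3\sqrt e}.
\]
\end{corollary}
\begin{proof}
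Substitute \eqref{eq:main} into Theorems \ref{thm:up} and \ref{thm:low}(a).
\end{proof}

\subsection{Discussion}\label{sec:disc}

\noindent\underline{\textbf{\emph{Relation with the first moment}}}
The leading term is $-2\sqrt{\alpha/\pi}$, whereas the unconditional first moment gives $-2\sqrt{\alpha\log2}$. For the one-sided problem, the first moment is therefore wrong already in the leading constant. Conditioning on a run of gradient descent makes it accurate to a vanishing multiple of $\eps_*$.

\medskip\noindent\underline{\textbf{\emph{Relation with the Hopfield proxy}}}
The negative Hopfield proxy of \cite{Sto26} replaces the spectral objective by a Euclidean one. If a signing is chosen using only $g$ and $B^TB$, then $Bx$ has a rotation invariant law. The spectrum of $S(x)$ is then asymptotically a shifted and scaled semicircle, possibly degenerate. By Theorem \ref{thm:low}(b), for large $\alpha$ such a signing is whp not optimal.

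\section{Algorithmic aspects}

CLuP-MD searches the set of $\mu\in[-1,1]^n$ for which $\lmax(S(\mu))$ lies below a chosen level. The lowest feasible level is
\[
\kappa_{rel}=\min_{\mu\in[-1,1]^n}\lmax(S(\mu)).
\]
The algorithm touches the data only to compute its objective and gradient. These require the maps $z\mapsto S(z)$ and $Y\mapsto(\tr(\bar A_iY))_{i\le n}$. We call one application of either map an \emph{evaluation}.

\begin{theorem}\label{thm:alg}
For every sufficiently large fixed $\alpha$, the following hold.
\begin{enumerate}
\item[(a)] Whp $\kappa_{rel}=\bar\kappa+O(\alpha^{-3/2})$. Hence $\kappa^+-\kappa_{rel}=\frac32(\pi\alpha)^{-3/2}\big(k^2+k+O(k^{3/4})\big)$.
\item[(b)] Suppose a randomized algorithm accesses the data through $o(d^2)$ evaluations and outputs $x\in\{\pm1\}^n$. Then whp $\lmax(S(x))\ge\kappa_*+\frac1{15}(\alpha\log\alpha)^{-1/2}$.
\item[(c)] Some such algorithm uses $2d+1$ evaluations and whp achieves $\lmax(S(x))\le\kappa_*+3\sqrt{(\log\alpha)/\alpha}$.
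\end{enumerate}
\end{theorem}

\begin{proof}
(a) Repeat the proof of Lemma \ref{lem:feas} with $\mathrm{sign}$ in place of $\tanh$, with no entropy constraint, and with any fixed $t<t_0$ in place of $t_1$. Now $b=c_0$ and $q_0=1$, so whp some $\mu$ has $B\mu=0$ and $\ip g\mu\ge nt$. Thus $\kappa_{rel}\le\bar\kappa+o(1)$.

Conversely, repeat the first step of Lemma \ref{lem:dual} without $H$ and with $\chi=0$, using $\sqrt{1-\bar v}\ge1-\bar v$. Whp
\[
\frac1n\max_\mu\big(\beta\ip g\mu-r\|B\mu\|\big)\le\beta t_0+\E\max_{|z|\le1}\big[\beta'(Zz-|Z|)+\chi_0(1-z^2)\big]+o(1).
\]
The inner maximum is at most $\chi_0$, and it vanishes unless $\beta'|Z|\le2\chi_0$. Its mean is therefore $O(\chi_0^2/\beta)=O(\delta/k)$.

By the minimax theorem, the left side equals $\min_{\|\nu\|\le r}\|\beta g+B^T\nu\|_1/n$. The minimizer $\nu$ of least norm has a rotation invariant law. For all $\mu$ it satisfies
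\[
\beta\ip g\mu+\ip\nu{B\mu}\le n(\beta t_0+O(\delta/k)).
\]
Now \eqref{eq:obj} and \eqref{eq:pair} give $\kappa_{rel}\ge\bar\kappa-O(\eps_*/k)$.

(b) Give $g$ to the algorithm. By \eqref{eq:split}, each evaluation can be simulated by one query to $B$ or $B^T$. Append the query $Bx$, so that $x\in U$. Lemma \ref{lem:near} gives $\ell(Bx)>\sigma_0/3=(180\,\alpha k)^{-1/2}$ whp. By \eqref{eq:key},
\[
\lmax(S(x))-\kappa_*\ge(1-3\sqrt\delta)\,\ell(Bx)-(k+2)\eps_* ,
\]
and the claim follows since $\sqrt{180}<15$.

(c) The evaluation at $Y=I$ reveals $g$. Compute $\mu$ as in Step 1 of Theorem \ref{thm:up}, and output $x\sim Q$. Whp $x\in\mathcal T$. As $x$ is independent of $\tilde B$, \eqref{eq:Bx} gives $\|Bx\|\le(1+o(1))\sqrt{Vm}$. The output depends on $B$ only through $B^TB$, so \eqref{eq:rot} gives $\ell(Bx)\le3\sqrt v$. Finally, $-t_1/\sqrt\delta<\kappa_*$ and $v<(\log\alpha)/\alpha$.
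\end{proof}

Part (b) allows any tuning, line search and number of restarts, provided the total number of evaluations is $o(d^2)$. Its scale is the one found in \cite{KL26} for stable algorithms and the operator norm. It is not a lower bound for all polynomial time algorithms.

\section{Conclusion}

For large $\alpha$, we determined the one-sided discrepancy of GOE matrices up to an error $O(\alpha^{-3/2}\log^{3/4}\alpha)$ and identified the limiting spectrum of its optimizers. The optimum lies above the convex relaxation by about $\frac32(\pi\alpha)^{-3/2}\log^2\alpha$. Algorithms with $o(d^2)$ evaluations remain higher by at least a constant times $(\alpha\log\alpha)^{-1/2}$.

We have not made the required size of $\alpha$ explicit. The results do not locate the smallest $\alpha$ at which a definite signed sum exists. They also leave open whether the first moment bound is exact for the two-sided norm.

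\appendix
\section{Proof of Lemma \ref{lem:vol}}\label{app}

Let $\Omega=\{P\succeq0:\tr P=1\}$, and measure volumes with the Frobenius norm. Evaluating one integral first by slicing along the trace, and then by the multivariate gamma formula, gives
\[
\frac{m!}{\sqrt d}\vol(\Omega)=\int_{P\succeq0}e^{-\tr P}\,dP=(2\pi)^{d(d-1)/4}\prod_{j=1}^d\Gamma\Big(\frac{j+1}2\Big).
\]
By Stirling's formula, the logarithm of the product is $\frac{d^2}4\big(\log\frac d2-\frac32\big)+o(d^2)$. Hence
\[
\vol(\Omega)^{1/m}=(1+o(1))\,2e^{1/4}\sqrt\pi\,d^{-3/2}.
\]
The set $\K(\eps)$ is congruent to $\eps d\sqrt{nd/2}\;\Omega$, which gives its volume.

Let $X$ be a $d\times(d+1)$ standard normal matrix. The density of $XX^T$ on the positive cone is proportional to $e^{-\tr(\cdot)/2}$. So, for $y$ uniform on $\K(\eps)$, the matrix $P$ has the law of $dXX^T/\tr(XX^T)$. The Marchenko--Pastur theorem, with convergence of moments, gives $\tr P^2/d\to2$ in probability. Therefore whp
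\[
\|y\|^2=\tfrac{nd}2\,\eps^2\tr(I-P)^2=(1+o(1))\,\eps^2nm .
\]

Finally, let $w(X)$ be the Wasserstein-2 distance between the empirical singular value distribution of $X/\sqrt d$ and the quarter-circle law on $[0,2]$. It tends to $0$ in probability. By Mirsky's inequality it is $(1/d)$-Lipschitz in $X$. Gaussian concentration gives $\P(w(X)\ge t)\le e^{-t^2d^2/8}$ for each fixed $t>0$ and large $d$.

If $w(X)<t\le1/2$, then squaring the singular values and normalizing their mean gives $W(P)=O(t)$, by the Cauchy--Schwarz inequality. Taking $t$ to be a small multiple of $\min(\eta,1)$ completes the proof. \qed

\end{document}
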